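# Sorting Halves the Number of Terms in Exchangeable Ranking Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareek and Ravikumar showed that an exchangeable listwise ranking function on a finite feature set is a finite sum of products of pairwise functions. We ask how many terms are needed when only the sorted output has to be correct. With $n$ feature vectors and lists of length $m$, reproducing the scores takes at least $R=\frac1n\binom{n-1}{m-1}$ terms for almost every function. We prove that, as $m\to\infty$ and uniformly in $n\ge m^{11}$, reproducing the permutations takes $(\frac12+o(1))R$ terms in the worst case. The lower bound allows arbitrary real factors and holds for almost all permutation-valued functions. The matching construction uses only positive factors. For $\lfloor m^{1/k}\rfloor$ relevance grades, with $k$ fixed, the constant is $1/(k+1)$. The main tool is an asymptotically optimal covering of a random set system by sorted families.

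## 1 Introduction

A listwise ranking function scores each document in the light of the others in its list. It is *exchangeable* if reordering the input only reorders the output. Pareek and Ravikumar [1, Theorem 3.7] used tensor decomposition to write such functions, over a finite feature set $\mathcal X$, as

$$f_i(\mathbf x)=\sum_{t=1}^{T} b_t(\mathbf x_i)\prod_{j\ne i}g_t(\mathbf x_i,\mathbf x_j). \tag{1}$$

We include the weight $b_t$ from their reranking model, since a real decomposition may need signs. They proposed fitting the terms one after another and left the study of rank open.

For scores, $T$ is governed by a parameter count. If $|\mathcal X|=n$, the lists of $m$ distinct documents carry $m\binom nm$ scores, and each term has $n^2$ parameters that affect them. Almost every exchangeable function therefore needs at least

$$R=\frac{m}{n^2}\binom nm=\frac1n\binom{n-1}{m-1}$$

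terms. For $n\gg m^2$ this is asymptotically the generic rank of a symmetric tensor of order $m-1$, by the Alexander–Hirschowitz theorem [2].

A ranking function, however, is used only through the permutation it produces. We show that for long lists and $n\ge m^{11}$ this saves a factor of two and no more:

$$T=\left(\tfrac12+o(1)\right)R. \tag{2}$$

Thus every exchangeable ranking can be produced with about half as many parameters as there are scores, and without cancellation between terms.

Earlier work bounds the capacity of low-rank models through Warren's theorem [3], both for matrices [4] and for tensors [5]. Our lower bound uses the same standard method. The main work is the construction that attains its leading constant. We know of no published result that determines this constant. Appendix A credits the ingredients.

Here is why the constant is $\frac12$. For each document, a term has $n$ parameters, so it can be made to fit $n$ scores. We also choose which lists the term serves, through a walk of about $n$ steps with about $m$ options at each step. A rank has $m$ possible values, so these options are just enough to make a second score correct at each step.

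We first prove the lower bound. We then determine what a single positive term can fit, and reduce the upper bound to a covering theorem proved in Appendix B.

## 2 Problem Setup

Let $\mathcal X=[n]$ and $d=m-1$. A list is an element of $\mathcal X^m$, and is *simple* if its entries are distinct. Logarithms are natural.

**Definition 2.1 (Grading)** *An $l$-grading is an exchangeable function $r:\mathcal X^m\to\{0,\dots,l-1\}^m$. A function $f:\mathcal X^m\to\mathbb R^m$ realizes $r$ if $r_i(\mathbf x)>r_j(\mathbf x)$ always implies $f_i(\mathbf x)>f_j(\mathbf x)$.*

**Definition 2.2 (Number of terms)** *$T_l(n,m)$ is the least $T$ such that every $l$-grading is realized by a function (1) with real $b_t$ and $g_t$.*

The case $l=m$ covers the order induced by any exchangeable ranking function: grade each document by the number of documents scored below it.

A function of a set or multiset is *affine* if it is affine in the vector of multiplicities. For fixed $\mathbf x_i$, a term of (1) with positive factors is exactly the exponential of an affine function of the other $d$ documents. Since $d$ is fixed, constants can be absorbed into $g_t$.

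## 3 Representation theory for orderings

**Theorem 3.1 (Number of terms for rankings)** *Fix an integer $k\ge1$ and $\varepsilon>0$. For all sufficiently large $m$, all $n\ge m^{11}$ and $l=\lfloor m^{1/k}\rfloor$,*

$$\Big(\frac1{k+1}-\varepsilon\Big)R\le T_l(n,m)\le\Big(\frac1{k+1}+\varepsilon\Big)R .$$

*The upper bound holds with $b_t=1$ and $g_t>0$.*

Taking $k=1$ gives (2).

### 3.1 The Lower Bound: Sign Patterns

**Proposition 3.2 (Warren [3])** *Real polynomials $p_1,\dots,p_s$ of degree at most $\kappa$ in $P\le s$ variables take at most $(4e\kappa s/P)^P$ sign patterns in $\{+,-\}^s$.*

**Theorem 3.3 (Lower bound)** *For $2\le l\le m\le n$ and $\kappa=\min(m,n-m+1)$,*

$$T_l(n,m)\ge\Big(\frac{\log(l/4e)}{\log(l\kappa)}-\frac lm\Big)R. \tag{3}$$

*Moreover, for fixed $\varepsilon>0$ and large $m$, at most a fraction $m^{-\varepsilon m\binom nm}$ of the exchangeable ways to order all simple lists can be realized with $(\frac12-\varepsilon)R$ terms.*

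**Proof** Put $J=m\binom nm=n^2R$. On simple lists, the scores are polynomials of degree $m$ in $Tn^2$ parameters. Realization is an open condition, so we may assume that no factor vanishes. Each product can then be rewritten as a product of reciprocals over the $n-m$ absent documents. So, with suitable parameters, the degree is at most $\kappa$.

If $f$ realizes $r$, each simple list has $l-1$ thresholds that strictly separate its grades. Treat these as further variables. There are then $\beta J$ variables, where $\beta=T/R+(l-1)/m$. The signs of the $(l-1)J$ differences between a score and a threshold determine $r$ on simple lists.

If $\beta>1$, then (3) is immediate. Otherwise, since all $l^J$ gradings must occur, Proposition 3.2 gives

$$\log l\le\beta\log(4e\kappa l/\beta)\le\beta\log(\kappa l)+\log(4e),$$

which implies (3).

For the last claim, apply Proposition 3.2 to the $\binom m2\binom nm$ differences of scores, now with $\beta=T/R\le\frac12-\varepsilon$. At most $(2em^2/\beta)^{\beta J}\le(2e\,m^{1-2\varepsilon})^J$ orderings occur, out of $(m!)^{\binom nm}\ge(m/e)^J$. ∎

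This proves the lower bound in Theorem 3.1: use (3) for $k\ge2$ and the last claim for $k=1$.

### 3.2 The Upper Bound: Sorted Families

Throughout this section $m\to\infty$ and $n\ge m^{11}$, so $\binom nd/n=(1+o(1))R$. All estimates are uniform in $n$.

#### 3.2.1 What a single term can fit

**Definition 3.4 (Sorted family)** *A family of equal-sized sets of integers is sorted if $\big||Z\cap I|-|Z'\cap I|\big|\le1$ for any two members $Z,Z'$ and every interval $I$.*

A *star* is the family of $d$-sets containing a given $(d-1)$-set. Stars are sorted, and so are subfamilies of sorted families.

The indicator vectors of a sorted family are affinely independent. To see this, consider the vectors of prefix counts $(|Z\cap[1,j]|)_j$. The difference of two of them takes values in $\{0,1\}$ or in $\{0,-1\}$, so they are totally ordered. Consecutive differences are nonzero $0/1$ vectors whose sum is a $0/1$ vector. They therefore have disjoint supports and are linearly independent.

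Let $A$ consist of the last $\lceil n/\sqrt d\rceil$ elements of $[n]$, and let $V=[n]\setminus A$. Define

$$C(S)=\sum_{I}|S\cap I|^2,$$

where $I$ ranges over the intervals of $V$. Multiplying all scores of a list $U$ by $e^{MC(U)}$ leaves their order unchanged. We use this freedom to localize the terms.

**Definition 3.5 (Cost)** *A function $\phi\ge0$ on the $d$-subsets of $[n]$ has cost at most $T$ if, for every $\delta>0$ and all sufficiently large $M$, some sum $h$ of at most $T$ exponentials of affine functions satisfies $|e^{-MC}h-\phi|\le\delta$.*

Cost is subadditive and is unchanged by positive scaling.

**Lemma 3.6 (Functions of cost one)** *The following have cost at most one.*

*(a) Any nonnegative function supported on a star.*

*(b) A function equal to $\alpha(y)\lambda(Z)$ on the sets $F\cup\{y\}\cup Z$ with $y\in Y$ and $Z\in\mathcal Z$, and zero elsewhere. Here $F,Y\subseteq A$ are disjoint, $\mathcal Z$ is a nonempty sorted family of subsets of $V$ of size $d'=d-1-|F|$, and $\alpha,\lambda>0$.*

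**Proof** (a) Let the star consist of the sets $F\cup\{z\}$. Take

$$h(S)=e^{-M'|F\setminus S|}\prod_{z\in S\setminus F}e^{MC(F\cup\{z\})}\big(\phi(F\cup\{z\})+\delta\big).$$

On the star, $e^{-MC}h=\phi+\delta$. Off the star, $h\to0$ as $M'\to\infty$.

(b) Put $k_I=\min_{Z\in\mathcal Z}|Z\cap I|$ and

$$\begin{aligned}\Delta(S)={}&\sum_{I\ne V}(|S\cap I|-k_I)(|S\cap I|-k_I-1)+(|S\cap V|-d')^2\\&+|F\setminus S|+|(S\cap A)\setminus(F\cup Y)|.\end{aligned}$$

Then $\Delta$ is a nonnegative integer and $C-\Delta$ is affine. The zeros of $\Delta$ are exactly the sets $F\cup\{y\}\cup Z$ with $y\in Y$ and $Z$ in a sorted family $\mathcal Z^*\supseteq\mathcal Z$.

By affine independence, there is an affine function $a$ equal to $\log\lambda$ on $\mathcal Z$ and as negative as we wish on $\mathcal Z^*\setminus\mathcal Z$. Take

$$h(S)=\exp\Big(M(C-\Delta)(S)+a(S\cap V)+\sum_{y\in S\cap Y}\log\alpha(y)\Big).$$

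As $M\to\infty$, the function $e^{-MC}h$ tends to zero wherever $\Delta>0$. ∎

#### 3.2.2 Covering a random set system

A sorted family of $d$-subsets of $[n]$ has at most $n$ members, by affine independence. The next theorem says that this capacity can be used almost fully, even within a sparse random system. Its proof is in Appendix B.

**Theorem 3.7 (Covering by sorted families)** *Fix $\varepsilon,\eta>0$. Let $d$ be sufficiently large, $n\ge d^{10}$ and $d^{-1+\eta}\le p\le1$. Let $\mathcal B$ contain each $d$-subset of $[n]$ independently, with probability at most $p$. With probability at least $1-e^{-n}$, $\mathcal B$ is a union of at most $(1+\varepsilon)p\binom nd/n$ sorted families.*

#### 3.2.3 From coverings to rankings

To apply Theorem 3.7 to an arbitrary grading, we randomize the grades by adding noise.

**Lemma 3.8 (Fitting one digit)** *Fix an integer $K\ge2$ and $\eta>0$. Let $l^{K-1}\le d^{1-3\eta}$ and $w=\lceil\log d\rceil$. Let $r$ be any function from the $d$-subsets of $[n]$ to $\{0,\dots,l-1\}$, and let the values $\xi(S)$ be independent and uniform on $\{0,\dots,wl-1\}$. With probability $1-o(1/n)$, the function $2^{r+\xi}$ has cost at most $(1+o(1))R/K$.*

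**Proof** Cut $A$ into blocks of size $K$, leaving fewer than $K$ elements over. Call $S$ *regular* if $|S\cap A|\le d/2$ and some block meets $S$ exactly once.

An irregular set has a $(d-1)$-subset that has at least $d/2-1$ elements in $A$, or misses every block, or meets some block twice. A uniform $(d-1)$-set has one of these properties with probability $O(d^{-2})$. So $O(d^{-2})\binom n{d-1}=o(R)$ stars cover the irregular sets, and Lemma 3.6(a) handles them.

For regular $S$, let $Y$ be the first block met exactly once. Write $S=F\cup\{y\}\cup Z$ with $F\subseteq A\setminus Y$, $y\in Y$ and $Z\subseteq V$. Varying $y$ in $Y$ gives a *fibre* of $K$ regular sets. The fibres partition the regular sets. For each pair $(Y,F)$ that occurs, $Z$ ranges over all subsets of $V$ of size $d'=d-1-|F|\ge d/2$.

On a fibre, $r+\xi$ is a vector $\theta\in\{0,\dots,(w+1)l-1\}^K$, and it takes each value with probability at most $(wl)^{-K}$. Its *pattern* is $c=(\theta_j-\theta_1)_{j\le K}$. Patterns of different fibres are independent, and there are at most $(2(w+1)l)^{K-1}\le d^{1-2\eta}$ possible patterns.

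Let $\pi_c$ be $(wl)^{-K}$ times the number of vectors with pattern $c$, and put $p_c=\min(1,\pi_c+d^{-1+\eta})$. Each fibre has pattern $c$ with probability at most $p_c$, and

$$\sum_cp_c\le(1+1/w)^K+d^{-\eta}=1+o(1).$$

For each $(Y,F,c)$, apply Theorem 3.7 on $V$, with $\eta/2$ in place of $\eta$, to the sets $Z$ whose fibre has pattern $c$. They split into at most $(1+o(1))p_c\binom{|V|}{d'}/|V|$ sorted families. There are at most $n^{d+2}$ triples, so all applications succeed with probability $1-o(1/n)$.

On the fibres indexed by one such family, $2^{\theta_j}=2^{c_j}\cdot2^{\theta_1}$ has the form in Lemma 3.6(b). Finally, there are at most $\binom nd/K$ fibres and $|V|=(1-o(1))n$. Summing over $(Y,F,c)$ gives the bound. ∎

**Proof of the upper bound in Theorem 3.1** Fix a small $\sigma\in(0,1/k)$. Put $l_1=\lceil m^{1/k-\sigma}\rceil$ and $l_2=\lceil m^\sigma\rceil$. Write each grade as $l_2r'+r''$ with $0\le r'<l_1$ and $0\le r''<l_2$.

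For every $m$-set $U$, draw independent noise values $\xi'(U)$ and $\xi''(U)$ as in Lemma 3.8, for $l_1$ and $l_2$ respectively. All documents of $U$ share this noise. For $x\in U$, define

$$\phi_x(U\setminus\{x\})=2^{r'(x,U)+\xi'(U)}+\delta\,2^{r''(x,U)+\xi''(U)}.$$

Here $\delta>0$ is small enough that the second summand never exceeds $\frac12$. Within a list, a higher grade then gives a value of $\phi$ that is larger by at least $\delta$. Extend $\phi_x$ to the $d$-sets containing $x$, using grade zero and fresh noise.

For fixed $x$, the noise is independent across $d$-sets. Apply Lemma 3.8 to the first summand with $K=k+1$, and to the second with $K=\lceil1/(2\sigma)\rceil$. By a union bound over $x$, we can fix the noise so that every $\phi_x$ has cost at most

$$\Big(\frac1{k+1}+2\sigma+o(1)\Big)R.$$

Choose one large $M$ and sums $h_x$ with $|e^{-MC}h_x-\phi_x|\le\delta/3$. On sets $S$ not containing $x$, the difference $C(S\cup\{x\})-C(S)$ is affine in $S$. Multiply each term of $h_x$ by the exponential of $M$ times this difference. The resulting positive terms give $x$ a score in

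$$e^{MC(U)}\big(\phi_x(U\setminus\{x\})\pm\delta/3\big)$$

on the simple list $U$. The prefactor is common to the whole list, so the grading is realized on all simple lists.

Appendix C handles the remaining lists with $o(R)$ further positive terms. Splitting terms makes their number the same for every $x$. Taking $\sigma<\varepsilon/3$ completes the proof. ∎

**Remarks:**

**I.** Positivity is a real restriction on scores. With nonnegative terms, the score $h(x;y,z,\dots)$ of $x$ obeys $h(x;y,z,\dots)^2\le h(x;y,y,\dots)\,h(x;z,z,\dots)$, by Cauchy–Schwarz. The De Finetti theorem in [1] obtains positive mixtures by assuming that the function extends to infinite lists. For orderings, Theorem 3.1 gives a positive mixture of asymptotically optimal worst-case size without that assumption.

**II.** Some lower bound on $n$ is necessary. If $n-m=m^{o(1)}$, then (3) with $l=\lfloor m/\log m\rfloor$ gives $T_m(n,m)\ge(1-o(1))R$. Thus the factor of two disappears when each list contains almost the whole feature set.

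**III.** The theorem concerns existence. The factors span a very large range of magnitudes, and we make no claim that boosting finds them.

## A Prior Work

Pfannschmidt et al. [6] suggest measuring a context-dependent model by the number of rankings it can express. Lee and Wang [7] give tensors whose sign rank is far below their rank, while Khavari and Rabusseau [5] bound the VC dimension of tensor models. Syed et al. [8] prove lower bounds for Deep Sets and Janossy pooling. Those models apply a nonlinear map after pooling and are required to approximate values.

Several of our ingredients are known. Sorted families are the simplices of the Stanley–Sturmfels triangulation of the hypersimplex [9]. Letting each term dominate on one cell of a subdivision is the tropical method of Draisma [10]. Grouping by a short pattern goes back to Lupanov [11]. The process in Appendix B.1 is a coupled form of the exclusion process with geometric jumps (see [12]). Appendix B.2 adapts the proof of the random Sperner theorem [13], which rests on the container algorithm of Kleitman and Winston [14].

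## B Proof of Theorem 3.7

Fix a small $\varepsilon>0$. It suffices to obtain the factor $1+O(\varepsilon)$. The letter $c$ denotes positive constants depending only on $\varepsilon$. Set

$$N=\binom nd,\qquad L=\lfloor n/d^5\rfloor,\qquad B=\lfloor n/d^8\rfloor\ge d^2 .$$

Arrange $[n]$ on a cycle. A set is *$w$-separated* if its consecutive elements are more than $w$ apart.

If the cycle is cut into $d$ arcs, the sets with one element in each arc form a *box*, which we order coordinatewise. **A chain in a box is sorted.** Indeed, passing to a larger member moves the elements along disjoint arcs, so each end of an interval is crossed at most once.

We construct a chain that visits sets evenly, thicken it to a tube, and cover the part of $\mathcal B$ assigned to each tube by Dilworth's theorem.

### B.1 A random chain

**Lemma B.1** *There is a random, possibly empty, chain $\Gamma$ in a random box, in which each step advances one element by one place, such that:*

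*(i) every element stays at least $2L$ places from both ends of its arc;*

*(ii) in any run of at most $B$ steps, each element moves at most $Bd^{-1}\log^3d$ times;*

*(iii) summing over $4L$-separated sets $S'$,*

$$\sum_{S'}\Big((1-2\varepsilon)\frac nN-\Pr(S'\in\Gamma)\Big)_+\le d^{-\omega(1)}n .$$

**Proof** Choose $S$ uniformly among the $N^*\le N$ sets that are $4L$-separated. Label its elements $s_1,\dots,s_d$ cyclically from a random start. The slacks $\gamma_a=s_{a+1}-s_a-4L-1$ form a uniform composition of $n_0=n-(4L+1)d$ into nonnegative parts.

Let $v_1,\dots,v_d$ be independent standard exponential variables. By time $\tau$, element $a$ has advanced

$$X_a=\min(\gamma_a,\lfloor v_a\tau\rfloor)$$

places. Put $h=n_0/(d-1)$ and $\tau_0=h/\varepsilon$. Let $\Gamma$ consist of the sets that the process leaves by time $\tau_0$. The arcs $[s_a-2L,\,s_a+\gamma_a+2L]$ partition the cycle and give (i).

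*Visit probabilities.* Write $q=e^{-1/\tau}$, so that $\Pr(\lfloor v_a\tau\rfloor\ge j)=q^j$. The current set $S'$ has slacks $\gamma'_a=\gamma_a-X_a+X_{a+1}$. Hence $\gamma_a-X_a=\gamma'_a-X_{a+1}$, and a pair $(S,X)$ has probability

$$\frac1{N^*}\prod_aq^{X_a}(1-q)^{\mathbf 1[X_a<\gamma_a]}=\frac1{N^*}\prod_aq^{X_a}(1-q)^{\mathbf 1[X_a<\gamma'_{a-1}]}.$$

The right side shows that $S'$ is uniform. It also shows that, given $S'$, the $X_a$ are independent geometric variables truncated at $\gamma'_{a-1}$.

With $q$ as the time parameter, element $a$ moves at rate $(X_a+1)/(1-q)$, provided $X_{a+1}<\gamma'_a$. Average this rate given $S'$ and integrate up to $q_0=e^{-1/\tau_0}$. No set is visited twice, so

$$\Pr(S'\in\Gamma)=\frac1{N^*}\sum_a\psi(\gamma'_{a-1},\gamma'_a),\qquad\psi(\alpha,\beta)=\int_0^{q_0}\sum_{i=0}^{\alpha}\sum_{j=0}^{\beta-1}q^{i+j}\,dq. \tag{4}$$

*Concentration.* Compare the first $d-1$ slacks with independent geometric variables satisfying $\Pr(\gamma\ge j)=\rho^j$, where $\rho=h/(h+1)$. The likelihood ratio is at most the reciprocal of

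$$\binom{n_0+d-1}{d-1}(1-\rho)^{d-1}\rho^{n_0}.$$

This is the modal probability of a binomial law of variance at most $d$, so the ratio is $O(\sqrt d)$.

For the independent variables,

$$\mathbb E\psi=\int_0^{q_0}\frac{\rho\,dq}{(1-\rho q)^2}=\frac1{1-\rho q_0}-1\ge(1-\varepsilon)h .$$

Also $\psi(\alpha,\beta)\le\sum_{i,j}(i+j+1)^{-1}\le\alpha+\beta$, so $\mathbb E\psi^2=O(h^2)$.

Independent nonnegative variables $Y_a$ have a sum at least $t$ below its mean with probability at most $\exp(-t^2/(2\sum\mathbb EY_a^2))$ [15]. Apply this separately to the even and the odd indices $2\le a\le d-1$. The sum in (4) is then at least $(1-2\varepsilon)n$ for all but a fraction $e^{-cd}$ of the sets $S'$. This proves (iii).

*Spreading the steps.* By the same comparison, with probability $1-d^{-\omega(1)}$ all $v_a$ are at most $\log^2d$, and at least $cd$ elements have $1\le v_a\le2$ and $\gamma_a\ge2\tau_0$. Replace $\Gamma$ by the empty chain if this fails. Since $|\Gamma|\le n$, property (iii) survives.

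Those $cd$ elements move in every unit of time up to $\tau_0$. A run of $B$ steps therefore lasts at most $B/(cd)+1$ units, which gives (ii). ∎

### B.2 Random subsets of a tube

Let $\Omega_r=\{u\in\mathbb Z^d:\sum u_a=0,\ \|u\|_\infty\le r\}$ and $W=|\Omega_{L+2B}|$. The zero-sum lattice has a fundamental cell inside $[-1,1]^d$. So, up to a factor depending only on $d$, $|\Omega_r|$ lies between $(r-1)^{d-1}$ and $(r+1)^{d-1}$. Since $dB/L\to0$, we have $W=(1+o(1))|\Omega_L|$. Also $W\ge L^{\lfloor d/2\rfloor}\ge n^3$.

Write a nonempty $\Gamma$ as $x_0,\dots,x_{\ell-1}\in\mathbb Z^d$. Extend it in both directions by steps that cycle through the coordinates. In any $B$ consecutive steps, each coordinate then has frequency at most $\varphi=2d^{-1}\log^3d$. Define

$$\text{core}=\bigcup_{0\le j<\ell}(x_j+\Omega_L),\qquad\text{tube}=\bigcup_{-B\le j<\ell+B}(x_j+\Omega_{L+B}).$$

Both are empty if $\Gamma$ is. By (i), the tube lies in the box of $\Gamma$. The coordinate sum of a point determines its index $j$, which we call its *level*.

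**Lemma B.2** *Let $d^{-1+\eta/2}\le p'\le1$. Select the points of a fixed tube independently, each with probability at most $p'$. With probability at least $1-e^{-n^2}$, the selected points are covered by at most $(1+3\varepsilon)p'W$ chains.*

**Proof** *A shuffled chain.* Cut the steps into windows of length $B$, with a uniform offset. Shuffle each window independently, obtaining a path $\tilde x$ with $\tilde x_j-x_j\in\Omega_B$. Translate it by a uniform vector of $\Omega_{L+2B}$, and let $\mathcal C$ be its intersection with the tube. Every point of the tube lies in $\mathcal C$ with probability $1/W$.

Put $D=1/(3\varphi)$. For points $y,y'$ at levels $j<j'=j+\Delta$, we claim that

$$\Pr(y,y'\in\mathcal C)=\frac1W\Pr(\tilde x_{j'}-\tilde x_j=y'-y)\le\frac1W\min\Big(\frac1D,\ \frac{O(d^4)}{\sqrt\Delta}\Big). \tag{5}$$

The step into level $j'$ has a uniform position $b\in[B]$ in its window. Condition on $b$ and on all other windows. This window contributes a uniform subset of $i=\min(b,\Delta)$ of its steps, and their sum must be a prescribed vector.

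If $b<B$, expose the smaller of this subset and its complement one step at a time. The last step must have a prescribed coordinate, which has probability at most $2\varphi$. As $\Pr(b=B)=1/B\le\varphi$, the first bound follows.

For the second, mark a set of coordinates carrying between one third and two thirds of the window's steps. The number of marked steps in the subset is hypergeometric, so it takes each value with probability $O((1+\min(i,B-i))^{-1/2})$. Averaging over $b$ gives $O(\Delta^{-1/2}+B^{-1/2})$. Since $\Delta\le2n$, this proves (5).

*Large subsets have many comparable pairs.* Let $Q$ be a subset of the tube with $|Q|=tW$ and $t\ge1+\varepsilon$. Put $Z=|Q\cap\mathcal C|$, so $\mathbb EZ=t$. Then $\mathbb EZ(Z-1)\ge t(t-1)$. By (5), some point of $Q$ is comparable with at least $D(t-1)\ge\varepsilon Dt/2$ others.

If $t\ge4$, the expected number of ordered pairs in $Q\cap\mathcal C$ at least $t/4$ levels apart is at least $\mathbb EZ(Z-1-t/2)\ge t^2/4$. By (5), some point is comparable with at least $ct^{3/2}/d^4$ others. Combining the two bounds, some point of $Q$ is comparable with at least

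$$\nu(t)=\tfrac\varepsilon2Dt\,\max(1,t/d^{12})^{1/4}$$

others.

*Containers.* Given an antichain, start with $Q$ equal to the tube. While $|Q|>(1+\varepsilon)W$, take the point comparable with the most others in $Q$, breaking ties in a fixed order. If it belongs to the antichain, record it and delete it together with all points comparable to it. Otherwise delete it alone. The records determine the whole run. The antichain lies in its *container*, the union of the records and the final $Q$.

Put $t_i=2^i(1+\varepsilon)$. While $t_{i-1}W<|Q|\le t_iW$, at most $\mu_i=t_iW/\nu(t_{i-1})$ points are recorded. Given the earlier records, there are at most $(e\nu(t_{i-1}))^{\mu_i}$ choices for them.

The numbers $\mu_i$ equal $4W/(\varepsilon D)$ for the first $O(\log d)$ indices and then decay geometrically. Hence every container has at most $(1+2\varepsilon)W$ points, and the number of containers is at most

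$$\exp\big(O(W\log^2d/(\varepsilon D))\big)=\exp(o(p'W)).$$

By Chernoff's bound, a given container has more than $(1+3\varepsilon)p'W$ selected points with probability at most $e^{-cp'W}$. A union bound therefore limits the size of every antichain of selected points. Dilworth's theorem gives the chains. ∎

### B.3 Covering by tubes

Let $S$ be $6L$-separated. For each $u\in\Omega_L$, the set $S-u$ is $4L$-separated, and the event $S-u\in\Gamma$ puts $S$ in the core. These events are disjoint, because the box and the level of $S$ determine $u$.

Each $4L$-separated set arises from at most $|\Omega_L|$ pairs $(S,u)$. Lemma B.1(iii) and Markov's inequality therefore give

$$\Pr(S\in\text{core})\ge(1-3\varepsilon)|\Omega_L|\,n/N \tag{6}$$

for all but $d^{-\omega(1)}N$ of the $6L$-separated sets.

Put $\Lambda=\log^2d$, and sample $H=\lceil\Lambda N/(n|\Omega_L|)\rceil$ independent copies of $\Gamma$. The right side of (6) is at most one, so rounding changes $H$ by a factor $1+o(1)$.

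Call a $6L$-separated set *weak* if it lies in fewer than $(1-4\varepsilon)\Lambda$ cores. By (6) and Chernoff's bound, we can fix the copies so that only $d^{-\omega(1)}N$ sets are weak. We now split the $d$-sets into three classes.

*Sets that are not $7L$-separated.* Each contains a $(d-1)$-set with two elements within distance $7L$. So $O(d^2L/n)\binom n{d-1}=O(d^{-2})N/n$ stars cover this class.

*Sets that are $7L$-separated and lie in fewer than $(1-4\varepsilon)\Lambda$ tubes.* Take such an $S$ and advance one fixed element by $i\in[B]$ places. If the result is a point $x_j+u$ of a core, then $S\in x_{j-i}+\Omega_{L+B}$ lies in the corresponding tube. All $B$ resulting sets are therefore weak, and they lie in one star with $S$. Each weak set lies in $d$ stars, so $d^{-\omega(1)}N/B=d^{-\omega(1)}N/n$ stars cover this class.

*All other sets.* Assign each independently to a uniformly chosen tube containing it. In a given tube, the assigned members of $\mathcal B$ are selected independently, with probability at most $p'=p/((1-4\varepsilon)\Lambda)$. By Lemma B.2, with probability at least $1-He^{-n^2}\ge1-e^{-n}$ they are all covered by at most

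$$H(1+3\varepsilon)p'W=(1+O(\varepsilon))\,pN/n$$

chains.

Stars and chains are sorted, and the first two classes use $o(pN/n)$ stars. This proves Theorem 3.7. ∎

## C Extension to Lists with Repeated Documents

Keep the terms constructed in Section 3.2.3, with diagonal factors equal to one. For a list $U$ with multiplicities $u_j$, let $E(U)=\sum_ju_j(u_j-1)$. This vanishes exactly on simple lists.

For a document $x$, call a multiset $F$ of size $m-1$ a *base* if it contains $x$ and has a repeated element. There are at most $(m-2)\binom{n+m-4}{m-3}=o(R)$ bases. Every nonsimple list $U$ containing $x$ contains some number $N_x(U)\ge1$ of them.

Writing $F_j$ for the multiplicities of $F$, put

$$\Delta_F(U)=\sum_j(u_j-F_j)(u_j-F_j-1).$$

Then $E-\Delta_F$ is affine and $\Delta_F\ge0$. Equality holds exactly on the lists $F+\{z\}$, all of which are nonsimple.

For each base, add to the score of $x$ the positive term

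$$\exp\Big(M'(E-\Delta_F)(U)+\sum_z(u_z-F_z)\beta_z\Big),\qquad e^{\beta_z}=\frac{r(x,F+\{z\})+1}{N_x(F+\{z\})}.$$

Let $M'\to\infty$. On simple lists the new terms tend to zero. On a nonsimple list $U$, the total score of $x$ divided by $e^{M'E(U)}$ tends to $r(x,U)+1$. For large $M'$, the grading is therefore realized on all of $\mathcal X^m$. ∎

## D Directions for Future Work

We have not optimized the exponent $11$, and we do not determine the constant for fixed $m$. For $l=\lfloor m^a\rfloor$ grades with $0<a<1$, Theorem 3.3 gives the lower bound $(\frac a{1+a}-o(1))R$, and our construction matches it only when $1/a$ is an integer. It would also be useful to know how many terms are needed when the size of the factors is bounded.
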